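# Limits of threshold tuning in the partitioned greedy block Kaczmarz algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The VGBK algorithm of Zhang, Yin and Jiang splits the $m$ rows of a linear system into $s$ blocks and applies a greedy threshold inside one block per iteration. We study how much can be gained by tuning it on well-conditioned systems with linearly independent unit rows and blocks of equal size $q$. Fix the partition and a lower limit $\alpha>0$ for the threshold parameter. There are systems with condition number arbitrarily close to 1 on which halving the squared error takes $mq^{-o(1)}$ iterations, even if all thresholds and the block order are chosen with hindsight. For each integer $J\ge2$, the optimal count is $m\exp(-\Theta((\ln q)^{1-1/J}))$ on an explicit region of values of $\alpha$ and of the condition number. With the cyclic order and polynomially many blocks, the lower bound becomes $\Omega(m)$. For a constant threshold parameter and the cyclic order, one matrix forces $\Omega(m)$ iterations for every equal partition, with a suitable right-hand side.

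**Keywords:** linear system; greedy block Kaczmarz method; row partition; lower bound; iteration complexity

**Mathematics Subject Classification:** 65F10, 65Y20, 41A25

## 1. Introduction

Consider a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$

with least-norm solution $x_*$. The Kaczmarz algorithm [6] treats one equation per iteration. The equation can be chosen cyclically, at random [12], or with a preference for large residuals [1].

Block methods treat several equations at once. Needell and Tropp [8] sample from a fixed partition. Niu and Zheng [9] select all equations whose squared distance from the iterate is at least $\alpha$ times the largest one. A selection rule of the same kind occurs in sparse approximation [2]. The FDBK algorithm of Chen and Huang [3] and the FGBK algorithm of Xiao et al. [14] combine it with a step that needs no pseudoinverse. Zhang, Yin and Jiang [16] restrict the search to one block of a fixed partition, visited cyclically, and call the result VGBK. They choose the number of blocks and the value $\alpha=0.1$ experimentally, and leave open the theoretical choice of these parameters and of the partition.

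For well-conditioned matrices with linearly independent unit rows, the estimates in [3,9,14] guarantee that $O(m)$ iterations halve the squared error. They give more if many rows are selected, but do not control how many are. The estimate in [16, Theorem 4] also depends on the selected rows. It is therefore natural to ask whether a good choice of thresholds can guarantee a substantial gain.

The closest lower bounds that we know address other questions. Oswald [10], Sun and Ye [13], and Yu and Diakonikolas [15] study cyclic single-row or single-coordinate iterations. Klusowski and Siegel [7] determine the sublinear convergence exponent of matching pursuit. Dereziński et al. [4] prove a bound for general matrix-vector algorithms, which does not grow with $m$ when the condition number and accuracy are fixed.

In this work, we bound the gain over all threshold sequences with a fixed lower limit $\alpha>0$. On matrices with linearly independent unit rows and any fixed condition bound $\kappa>1$, with a prescribed partition into blocks of size $q$, the worst-case gain over $m$ iterations is smaller than every power of $q$. We also give a tuning rule with an unbounded gain whenever $\alpha$ is below an explicit value. On explicit parameter regions the two bounds match, and the best gain is

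$$\exp\big(\Theta((\ln q)^{1/2})\big),\quad \exp\big(\Theta((\ln q)^{2/3})\big),\quad \exp\big(\Theta((\ln q)^{3/4})\big),\ \dots$$

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathbf 1$ for a vector of ones. The $i$th entry of $r$ is $r^{(i)}$. Unspecified constants are positive and independent of $m$, $s$ and $q$.

Section 2 recalls the algorithm and defines tuning. Section 3 proves the lower bound and analyzes the tuning rule. Section 4 gives stronger bounds for the cyclic order. Section 5 concludes.

## 2. The VGBK algorithm and its tuned variants

### 2.1. The algorithm

Let $\mathcal A(m,\kappa)$ be the class of matrices with $m$ linearly independent unit rows and condition number at most $\kappa$. Let $\tau_1,\dots,\tau_s$ partition the rows into blocks of size $q=m/s$.

**Algorithm 1** The tuned VGBK algorithm

Start from $x_0=0$. For $k=0,1,\dots$:

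1. Choose a block index $j_k$ and a parameter $\alpha_k\in[\alpha,1]$.
2. Put $r_k=b-Ax_k$ and $t_k=\sqrt{\alpha_k}\max_{i\in\tau_{j_k}}|r_k^{(i)}|$.
3. Select the rows $i\in\tau_{j_k}$ with $|r_k^{(i)}|\ge t_k$. Let $c_k$ equal $r_k$ on these rows and zero elsewhere.
4. Set $x_{k+1}=x_k+\mu_kA^Tc_k$, where $\mu_k=\|c_k\|^2/\|A^Tc_k\|^2$. If $c_k=0$, set $x_{k+1}=x_k$.

VGBK uses the cyclic order and $\alpha_k=\alpha$. For $s=1$, Algorithm 1 includes FGBK with $p=2$, and FDBK, whose parameters lie in $[1/2,1]$.

With $G=AA^T$, we have

$$r_{k+1}=r_k-\mu_kGc_k,\qquad \|x_k-x_*\|^2=r_k^TG^{-1}r_k.\tag{2.1}$$

Step $k$ decreases the squared error by $\mu_k\|c_k\|^2$, and $1/\mu_k$ lies between the extreme eigenvalues of $G$. Every positive definite $G$ with unit diagonal arises from $A=G^{1/2}$. We therefore specify examples by $G$ and $r_0=b$.

Put $\mathrm{RSE}_k=\|x_k-x_*\|^2/\|x_*\|^2$. For a given system, take the least $k$ for which some choice of blocks and parameters gives $\mathrm{RSE}_k\le1/2$. Let $N(m,s)$ be the supremum of this number over $A\in\mathcal A(m,\kappa)$ and $b\ne0$. Define $N_c(m,s)\ge N(m,s)$ in the same way with the cyclic order imposed.

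Thus the partition is fixed first, and the tuning may use complete knowledge of the system. All equal partitions, including the interleaved one of [16], give the same values. Throughout, we write

$$R=\alpha^{-1/2},\qquad \rho=\tfrac12(1-\kappa^{-2}).$$

### 2.2. Two benchmarks

If $\kappa=1$ and $\alpha<1$, each visit of VGBK multiplies the largest residual modulus of a block by at most $\sqrt\alpha$. Hence $O(s\ln 2q)$ iterations suffice.

For $\kappa>1$, the standard triangular truncation argument [10,11] gives the following estimate.

**Proposition 1.** *Let $A\in\mathcal A(m,\kappa)$. Each sweep of $s$ iterations of VGBK multiplies the squared error by at most*

$$1-\kappa^{-2}\big(\sqrt{1+\alpha q}+\kappa\lceil\log_2s\rceil\big)^{-2}.$$

*Proof.* Let $\Lambda=\|G\|$. Let $r$ and $e$ be the residual and error at the start of the sweep. Summing over the sweep, put $y=\sum\mu_kc_k$ and $\Delta=\sum\mu_k\|c_k\|^2$.

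The block residuals seen at the visits form the vector $r-Zy$, where $Z$ is the strictly block lower triangular part of $G$. Dyadic splitting writes $Z$ as a sum of $\lceil\log_2s\rceil$ direct sums of submatrices of $G$. So $\|Z\|\le\Lambda\lceil\log_2s\rceil$.

The selection rule gives $\|r-Zy\|^2\le(1+\alpha q)\sum\|c_k\|^2\le(1+\alpha q)\Lambda\Delta$. Also $\|y\|^2\le\kappa^2\Delta/\Lambda$ and $\|r\|^2\ge\Lambda\kappa^{-2}\|e\|^2$. The triangle inequality completes the proof. □

In particular, $N_c(m,s)=O(m+s\ln^22s)$. With $\alpha\le1/q$, only $O(s\ln^22s)$ iterations are needed.

## 3. The best possible gain from tuning

### 3.1. A lower bound for all thresholds and all orders

**Theorem 1.** *Let $1<\kappa^2\le3/2$ and $\alpha\in(0,1]$. If the integer $J\ge1$ satisfies $\alpha>(1+\rho)^{-2J}$, then*

$$N(m,s)\ge c\,m\exp\big(-C(\ln q)^{1-1/J}\big),$$

*where $c$ and $C$ depend only on $\alpha,\kappa,J$. Consequently, $N(m,s)\ge mq^{-o(1)}$ as $q\to\infty$, for every fixed $\kappa>1$ and $\alpha\in(0,1]$.*

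A residual larger than $R$ prevents residuals of size 1 from being selected. We build a subsystem that keeps such a residual alive as long as the thresholds stay high. A low threshold may destroy this subsystem. However, it also selects a group of rows that activates a fresh copy and starts a long delay. We nest $J$ such mechanisms and construct the delays recursively.

Choose $0<\eta\le1/20$ so small that

$$\rho'=\rho-3\eta>0,\qquad \lambda=1-\eta+(1-3\eta)\rho',\qquad (1-\eta)\lambda^J>R.$$

We use pairs $(G,r)$ of the form

$$G=I+X+Y+Y^T,\quad -2\rho'I\preceq X\preceq\eta I,\quad \|Y\|\le\eta,\quad Y^Tr=0,\tag{3.1}$$

where $X$ is symmetric and $X,Y$ have zero diagonal. The spectrum of $G$ lies in $[\kappa^{-2}+4\eta,\,1+3\eta]$, so $G^{1/2}$ has condition number at most $\kappa$. The *size* of the pair is the larger of its dimension and $\|r\|^2$.

A *run* is a sequence $r_{k+1}=r_k-\mu_kGc_k$, where $c_k$ keeps the entries of $r_k$ of modulus at least $t_k$, and

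$$t_k>0,\qquad t_k\ge\|r_k\|_\infty/R,\qquad 1-3\eta\le\mu_k\le3/2.$$

The thresholds and step lengths are otherwise arbitrary. This freedom has a useful consequence: as long as no outside row coupled to a subsystem is selected, a run restricts to a run of that subsystem.

Since $\mu_k\|G\|\le2$, the quantity $r_k^TG^{-1}r_k$ does not increase along a run. As $\|G^{-1}\|\le3/2$, it follows that

$$\Big\|\sum_{l<k}\mu_lc_l\Big\|=\|G^{-1}(r_0-r_k)\|\le3\|r_0\|.\tag{3.2}$$

**Definition 1.** A pair $(G,r)$ satisfying (3.1) is a *$j$-trap with lifetime $T$* if every run starting at $\theta r$, with $\theta\in[1-\eta,1]$, satisfies

$$k<T\ \text{ and }\ t_0,\dots,t_{k-1}>\lambda^j\quad\Longrightarrow\quad\|r_k\|_\infty>R.$$

For a 0-trap, the condition on the thresholds holds automatically, by induction on $k$. By scaling, every run of a 0-trap starting at $Hr$, with $H>0$, satisfies

$$t_k>H\qquad(k<T).\tag{3.3}$$

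The *single row* $(G,r)=(1,\lambda^J)$ is a $J$-trap with infinite lifetime, since thresholds above $\lambda^J$ never select it. It is also a $j$-trap with lifetime 1 for every $j$.

**Lemma 1.** *Let $0\le j<J$. Suppose that $\mathcal P$ is a $(j+1)$-trap with lifetime $T_1$ and $\mathcal D$ is a 0-trap with integer lifetime $T_0\ge1$, both of size at most $\Sigma$. For every integer $Q\ge1$, there is a $j$-trap with lifetime $\min\{T_1,QT_0\}$ and size at most $C_0Q\Sigma$. The constant $C_0$ depends only on $\eta,\rho,J$.*

*Proof.* Write $f=\lambda^j$.

*Construction.* Choose an integer $W\ge2$ with $2\rho'/(W-1)\le\eta$, and put

$$w_d=\frac{2\rho'\max\{W-d,0\}}{W(W-1)},\qquad d\ge0.$$

These weights are nonincreasing, $w_0\le\eta$, and $\sum_{d\ge1}w_d=\rho'$. The matrix $(w_{|v-v'|})$ is positive semidefinite, being a positive multiple of the Gram matrix of indicators of integer intervals of length $W$. Its norm is at most $w_0+2\rho'$. Hence the negative of its off-diagonal part has spectrum in $[-2\rho',\eta]$.

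Let $L$ be the least integer with $2(1-\eta)^L\le1/2$. An *attachment* is the direct sum of $L+1$ copies of the matrix of $\mathcal P$ and one copy of that of $\mathcal D$. On its rows, define

$$p=\Big(\frac2f\,r_{\mathcal P},\ \frac{2(1-\eta)}f\,r_{\mathcal P},\ \dots,\ \frac{2(1-\eta)^L}f\,r_{\mathcal P},\ 4r_{\mathcal D}\Big).$$

Put $\ell=\lceil\|p\|^2/\eta^2\rceil$. Take $QW$ disjoint groups of $\ell$ rows, called nodes and numbered $v=1,\dots,QW$.

- Between rows of distinct nodes $v,v'$, let $X$ have the entry $-w_{|v-v'|}/\ell$.
- Give each node its own attachment. Let $Y$ have the block $-p\mathbf 1^T/\ell$ in the rows of that attachment and the columns of the node.
- Add one copy of $\mathcal P$ coupled to nothing else.

Inside all copies, keep their matrices $X$ and $Y$. Let $r$ equal $f(1+\sum_{d\ge v}w_d)$ on node $v$, zero on the attachments, and $r_{\mathcal P}$ on the extra copy.

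The new blocks of $Y$ have norm $\|p\|/\sqrt\ell\le\eta$ and occupy new, disjoint sets of columns. Their ranges are orthogonal to each other. They are also orthogonal to the ranges of the old blocks, by the last condition in (3.1). Thus (3.1) holds for the new pair. Its size is $O(Q\Sigma)$.

*Behavior of the nodes.* Consider a run from $\theta r$ while all thresholds exceed $f$. The rows of a node always have a common residual. When node $v$ is selected, let $y_v$ be that residual times the step length. Put $y_v=\theta f$ for $v\le0$.

We prove by induction that the nodes selected so far form an initial segment $1,\dots,v_0$, that each was selected only once, and that

$$(1-3\eta)f\le y_v\le2f.\tag{3.4}$$

The attachment of a node $v>v_0$ has always had zero residual. The residual of that node is therefore

$$\theta f+\sum_{v'\le v_0}w_{v-v'}y_{v'}.\tag{3.5}$$

This is positive and nonincreasing in $v$. It is at most $4f/3$, because $\rho'\le1/6$. So newly selected nodes extend the initial segment and satisfy (3.4).

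It remains to exclude a second selection. After node $v$ is selected, its residual has three contributions.

- Its own step leaves a number in $[-2f/3,\,4\eta f]$.
- Nodes selected simultaneously or later add a number in $[0,\,2f/3]$.
- Its attachment starts a run from $y_vp$. By (3.2), this contributes at most $3y_v\|p\|^2/\ell\le6\eta^2f$ in modulus.

The total has modulus less than $f$, which completes the induction.

*Lifetime.* Call a step an *advance* if it selects a node. By (3.5), an advance selects at most $W-1$ nodes. It starts a copy of $\mathcal D$ from $4y_vr_{\mathcal D}$. By (3.3), the next $T_0$ thresholds exceed $4y_v>4f/3$, so none of these steps is an advance.

Let $k<\min\{T_1,QT_0\}$. At most $Q$ advances occur before time $k$, so an unselected node always remains. By (3.4) and (3.5), the first such node has residual at least $\lambda f$. Every step that is not an advance therefore has threshold greater than $\lambda^{j+1}$.

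Let $k'$ be the time just after the last advance before $k$, or zero if there is none. At time $k'$, some copy of $\mathcal P$ has residual $\theta'r_{\mathcal P}$ with $\theta'\in[1-\eta,1]$. For $k'=0$, this is the extra copy. Otherwise it lies in a newly activated attachment: since $y_v/f\in[1/2,2]$, one of the numbers $2(1-\eta)^iy_v/f$, $0\le i\le L$, belongs to $[1-\eta,1]$.

From $k'$ to $k$, this copy follows a run with thresholds above $\lambda^{j+1}$. Since $k-k'<T_1$, we obtain $\|r_k\|_\infty>R$. □

*Proof of Theorem 1.* Enlarge $C_0$ to an integer at least $\max\{2,\lambda^{2J}\}$. Fix an integer $u\ge1$, and define

$$g_0=0,\qquad g_{j+1}=(u+1)(g_j+1),\qquad \phi(a)=a+a/u+g_{J-1}+2.$$

We claim that, for all integers $a\ge0$ and $0\le j<J$, there is a $j$-trap with lifetime $C_0^a$ and size at most $C_0^{\phi(a)-g_j}$. We use upward induction on $a$ and, for fixed $a$, downward induction on $j$.

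For $a=0$, take the single row. For $j=J-1$, apply Lemma 1 with the single row in both roles and $Q=C_0^a$. The size is at most $C_0^{a+2}$, as required.

In the remaining cases, put $h=\min\{a,u(g_j+1)\}$ and $Q=C_0^h$. Take $\mathcal P$ from the claim for $(a,j+1)$. Its contribution to the exponent of the size is at most

$$1+h+\phi(a)-g_{j+1}\le\phi(a)-g_j.$$

If $h<a$, take $\mathcal D$ from the claim for $(a-h,0)$. Its contribution is at most

$$1+h+\phi(a-h)=\phi(a)+1-h/u=\phi(a)-g_j.$$

If $h=a$, take the single row for $\mathcal D$, which contributes at most $a+2$. This proves the claim.

We have $g_{J-1}=O(u^{J-1})$. For $a\ge1$, the choice $u=\lceil a^{1/J}\rceil$ thus gives $\phi(a)\le a+O(a^{1-1/J})$. Hence, for large $q$, there is a 0-trap of size at most $q/4$ with lifetime

$$T\ge q\exp\big(-C(\ln q)^{1-1/J}\big).$$

Put one copy in each block, with no coupling between blocks. Fill each block with uncoupled rows of residual 1. These contribute at least $3q/4$ to its squared error, while the trap initially contributes at most $3q/8$.

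The visits of Algorithm 1 to a block induce a run of its trap. By (3.3), the added rows are untouched during the first $T$ visits. To reach $\mathrm{RSE}_k\le1/2$, at least $s/4$ blocks must therefore be visited more than $T$ times. So $N(m,s)\ge sT/4$.

For bounded $q$, the system $A=I$, $b=\mathbf 1$ gives $N(m,s)\ge s/2$, which suffices after adjusting $c$. The last assertion follows because $\mathcal A(m,\kappa)$ grows with $\kappa$. □

### 3.2. A tuning rule with an unbounded gain

**Theorem 2.** *Let $\kappa>1$ and let $J\ge2$ be an integer. If $0<\alpha<(1-\rho)^{2J-2}$, then*

$$N(m,s)\le C\,m\exp\big(-c(\ln q)^{1-1/J}\big),$$

*where $c$ and $C$ depend only on $\alpha,\kappa,J$. The rule attaining this bound uses only these parameters, the partition and the residuals observed so far.*

Choose $\beta$ such that

$$(1-\rho)^{-1}<\beta\le\kappa^2,\qquad \nu=R/\beta^{J-1}>1.$$

Write $\Lambda=\|G\|$. We first work within one block, with residual $r$ and Gram matrix $G_\tau$. For consecutive steps in this block, put $y=\sum\mu_kc_k$ and define their *energy* by

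$$E=\Lambda\sum_k\mu_k\|c_k\|^2=\Lambda\,(2y^Tr-y^TG_\tau y).\tag{3.6}$$

Here $r$ is the residual before these steps. Both expressions equal $\Lambda$ times the decrease of the squared error. Each step has energy at least $\|c_k\|^2$.

**Lemma 2.** *Suppose that $\sum_{|r^{(i)}|\ge f}|r^{(i)}|^2\le H$, where $f>0$. Any following sequence of steps in the block with thresholds at least $\beta f$ has energy at most $C_1H$, where*

$$C_1=\kappa^2/(1+\kappa^{-2}-2/\beta).$$

*Proof.* Put $\sigma=\Lambda/\kappa^2$ and $z_i=\sum_k\mu_k|c_k^{(i)}|\ge|y^{(i)}|$. By (3.6),

$$\beta f\sum_iz_i\le E/\Lambda\le\sum_i\big(2|y^{(i)}||r^{(i)}|-\sigma|y^{(i)}|^2\big).$$

The rows with $|r^{(i)}|\ge f$ contribute at most $H/\sigma$ on the right. Rows that are never selected contribute zero.

Each remaining row has $z_i\ge\bar z:=\beta f/\Lambda$. Since $\sigma\bar z\le f$, the function $2ft-\sigma t^2$ increases on $[0,\bar z]$. For $t\ge\bar z$, it is at most $t(2f-\sigma\bar z)$. Such a row therefore contributes at most $z_i(2f-\sigma\bar z)$. Hence

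$$E\le\kappa^2H+(2/\beta-\kappa^{-2})E.$$

The coefficient of $E$ on the right is less than 1 by the choice of $\beta$. □

Put $\zeta=1/(J-1)$. The next procedure has an integer parameter $h\ge0$ and a level $f>0$.

**Algorithm 2** The procedure $\Pi_h(f)$ within one block

1. Set $f_i=\beta^{i-1}f$ for $1\le i\le J$. If $h=0$, go to Step 4.
2. Set $h_i=h-\lfloor h^{(i-1)\zeta}\rfloor$ and $B_i=\nu^{2h_i+2}D_{h_i}$.
3. For $i=1,\dots,J-1$, perform stage $i$:
   - (a) Call $\Pi_{h_i}(\nu f_i)$.
   - (b) If the residuals of modulus at least $f_i$ have sum of squares at least $B_if_i^2$, take one step with threshold $f_i$ and return to (a). Otherwise end the stage.
4. Stage $J$: while $\|r\|_\infty>f_J$, take a step with threshold $\|r\|_\infty$.

Note that $h-1=h_1\ge\dots\ge h_J=0$ for $h\ge1$. The numbers $D_h$ are defined by

$$D_0=1,\qquad D_h=C_2\max_{1\le i<J}\nu^{2(h_i-h_{i+1})}D_{h_i},\qquad C_2=J(1+C_1\nu^2).$$

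**Lemma 3.** *The procedure $\Pi_h(f)$ uses parameters $\alpha_k\in[\alpha,1]$ and thresholds at least $f$. It stops with $\|r\|_\infty\le\beta^{J-1}f$. If its energy is $E$, it takes at most*

$$\nu^{-2h}E/f^2+D_h-1$$

*steps. Moreover, $\ln D_h\le Kh^{1+\zeta}$, where $K=2\ln C_2+4\ln\nu$.*

*Proof.* We use induction on $h$. Every step has energy at least $f^2$, which gives termination and the case $h=0$.

After Step 3(a), we have $\|r\|_\infty\le\beta^{J-1}\nu f_i=Rf_i$. If Step 3(b) takes a step, then also $f_i\le\|r\|_\infty$. Its threshold is therefore permitted.

Let $E_i$ be the energy of stage $i$. Suppose that stage $i<J$ takes $n_i$ steps in (b). These have total energy at least $n_iB_if_i^2$, and the stage makes $n_i+1$ calls. Its number of steps is at most

$$\nu^{-2h_i-2}\Big(\frac{E_i}{f_i^2}-n_iB_i\Big)+(n_i+1)(D_{h_i}-1)+n_i=\nu^{-2h_i-2}\frac{E_i}{f_i^2}+D_{h_i}-1.$$

Stage $J$ takes at most $E_J/f_J^2$ steps.

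All thresholds after stage $i$ are at least $\beta f_i$. Lemma 2 gives $E_{i+1}\le C_1B_if_i^2$. The total number of steps is thus at most

$$\nu^{-2h}\frac{E_1}{f^2}+\sum_{i=1}^{J-1}\Big(D_{h_i}-1+C_1\nu^{2+2(h_i-h_{i+1})}D_{h_i}\Big)\le\nu^{-2h}\frac E{f^2}+D_h-1.$$

Finally, $h_i-h_{i+1}\le h^{i\zeta}$ and $h_i^{1+\zeta}\le h^\zeta h_i\le h^{1+\zeta}-h^{i\zeta}/2$. Substituting these inequalities into the definition of $D_h$ proves the last assertion. □

*Proof of Theorem 2.* Put $h=\lfloor(\ln q/(2K))^{1-1/J}\rfloor$, so that $D_h\le\sqrt q$. Choose a block whose residual $r$ has the largest norm, and call $\Pi_h(f)$ with

$$f=\frac{\|r\|}{2\kappa\beta^{J-1}\sqrt q}.$$

By (3.6), $E\le\kappa^2\|r\|^2=O(qf^2)$. The call therefore takes $O(q\exp(-c(\ln q)^{1-1/J}))$ steps.

The final block residual $r'$ satisfies $\|r'\|\le\|r\|/(2\kappa)$. If $e$ is the error before the call, the squared error decreases by

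$$r^TG_\tau^{-1}r-r'^TG_\tau^{-1}r'\ge\frac{3\|r\|^2}{4\Lambda}\ge\frac{3\|e\|^2}{4s\kappa^2}.$$

Hence $\lceil s\kappa^2\rceil$ such calls halve the squared error. □

**Corollary 1.** *Let $1<\kappa^2\le3/2$, let $J\ge2$ be an integer, and suppose that*

$$(1+\rho)^{-2J}<\alpha<(1-\rho)^{2J-2}.\tag{3.7}$$

*Then, as $q\to\infty$ and uniformly in $s$,*

$$N(m,s)=m\exp\big(-\Theta((\ln q)^{1-1/J})\big).$$

**Remark 1.** The interval (3.7) is nonempty whenever $\rho\le1/J$, since then $(1-\rho^2)^{J-1}(1+\rho)>1$. Thus every exponent $1/2,2/3,3/4,\dots$ occurs.

For $\kappa^2=3/2$, the values $\alpha=0.6$, $0.45$ and $0.3$ give the exponents $1/2$, $2/3$ and $3/4$. For the value $\alpha=0.1$ used in [16], the two theorems give the exponents $7/8$ and $6/7$, so a gap remains. For fixed $\alpha<1$ and $\kappa\to1$, the best integers $J$ in both theorems equal $\ln(1/\alpha)/(2\rho)+O(1)$.

## 4. Choices of the number of blocks and of the partition

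The rule of Theorem 2 stays in one block for many iterations. We now impose the cyclic order of [16].

### 4.1. Many blocks

With polynomially many blocks, the unbounded gain disappears. The reason is that a step in one block can create large residuals in all the others.

**Theorem 3.** *Let $\kappa>1$ and $\alpha\in(0,1]$, and let $L\ge1$ be an integer. If $s\ge m^{1/L}$, then $N_c(m,s)\ge cm$, where $c$ depends only on $\alpha,\kappa,L$.*

*Proof.* Choose an integer $H$ so large that $\delta=\sqrt{(1+8R^2)/H}$ satisfies

$$\delta<1/2,\qquad\delta^2<1/R,\qquad(1+2\delta)/(1-2\delta)\le\kappa^2.$$

Put $C_3=\max\{L^L,\,16\kappa^2R^2(LH^L+2)\}$ and $B=\lfloor(q/C_3)^{1/L}\rfloor$. If $B<2$, then $q$ is bounded and the system $A=I$, $b=\mathbf 1$ suffices. Assume that $B\ge2$. We have $LB\le s$, and we put $g=\lfloor s/(LB)\rfloor$.

Form disjoint groups $(l,i)$, $1\le l\le L$, $1\le i\le B$, each of $g$ cyclically consecutive blocks. Let $(l,i+1)$ immediately precede $(l,i)$, and let $(1,1)$ begin with the first block.

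Take a complete $B$-ary tree of depth $L$ and discard its root. If $v$ is an $i$th child at depth $l$, assign to it $L(HB)^{L-l+1}$ rows in each block of group $(l,i)$. Let $n_v$ be the total number of these rows. Then $n_v\ge Hs/2$.

List the vertices in depth-first order, with parents before children. The *release* of the first vertex is the first passage of the cyclic order through its group. The release of each later vertex is the next passage through its group after the preceding release. Consecutive vertices have different groups. Hence the blocks visited between the release of $v$ and the next release are distinct and lie outside the group of $v$. In each of them, reserve one new row, called a *spike* of $v$.

Let $p_v$ equal $2R$ on the spikes of $v$, equal 1 on the rows of its children, and vanish elsewhere. With $\mathbf 1_v$ the indicator of the rows of $v$, define

$$G=I+Y+Y^T,\qquad Y=-\sum_v p_v\mathbf 1_v^T/n_v.$$

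The vectors $p_v$ have disjoint supports, as do the vectors $\mathbf 1_v$. Also $\|p_v\|^2/n_v\le\delta^2$. Thus $\|Y\|\le\delta$ and $G^{1/2}\in\mathcal A(m,\kappa)$.

At most $(LH^L+2)B^L\le q/(16\kappa^2R^2)$ rows of each block have been used. Give the unused rows initial residual $1/(2R)$, the rows at depth one residual 1, and all other rows residual zero.

We show by induction that, for every threshold sequence, each release selects exactly the rows of its vertex, and each step between releases selects exactly its spike.

These selections consist of orthonormal rows, so $\mu_k=1$. The release of $v$ clears the residual of $v$ and creates the residual $p_v$. Later selections in the support of $p_v$ return at most $\|p_v\|^2/n_v<1/R$ to each row of $v$.

Between releases, the visited block thus contains one residual $2R$, and all its other residuals lie in $[0,1]$. Only the spike is selected.

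During the release of $v$, all spikes have zero residual and the rows of $v$ in the visited block have residual 1. By the depth-first order, each other vertex of that group has either been released or still has zero residual. All other residuals in the block are therefore below $1/R$, and exactly the rows of $v$ are selected. This completes the induction.

Releases of consecutive sibling leaves start $s-g\ge s/2$ iterations apart. There are $(B-1)B^{L-1}$ such pairs. The schedule therefore lasts at least $sB^L/4\ge cm$ iterations.

The unused rows are never selected during this time. They contribute at least $m/(8R^2)$ to the squared error, while the other rows initially contribute at most $m/(16R^2)$. Hence $\mathrm{RSE}_k\ge2/3$ throughout. □

### 4.2. Partitions adapted to the matrix

We next let the partition depend on $A$, as in the future work proposed in [16], and keep the parameter $\alpha$ constant.

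**Theorem 4.** *Let $\kappa>1$ and $\alpha\in(0,1]$. For each $m$, there is one matrix $A\in\mathcal A(m,\kappa)$ with the following property. For every $s$ dividing $m$ and every ordered partition into $s$ equal blocks, there is a right-hand side on which VGBK needs at least $cm$ iterations to reach $\mathrm{RSE}_k\le1/2$. Here $c$ depends only on $\alpha$ and $\kappa$.*

*Proof.* We use Huang's signed adjacency matrix of the $d$-dimensional cube [5]:

$$S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad S_{i+1}=\begin{pmatrix}S_i&I\\I&-S_i\end{pmatrix},\qquad S_d^2=dI.$$

Let $G$ be the direct sum of $\lfloor m/2^d\rfloor$ copies of $I+(R/d)S_d$ and an identity matrix. Its spectrum lies in $[1-R/\sqrt d,\,1+R/\sqrt d]$. Take $d>8R^2$ large in terms of $\alpha$ and $\kappa$, so that the condition number of $G$ is at most $\min\{\kappa^2,4/3\}$.

If $q<2^{d+2}$, take $x_*=A^T\mathbf 1$. The iterate $x_k$ is a combination of at most $kq$ rows, so $\mathrm{RSE}_k\ge\frac34(1-k/s)$. This proves the assertion for such $q$.

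Otherwise put $T=\lfloor q/2^d\rfloor-1\ge q/2^{d+1}$. Any $i$ blocks meet at least $iT$ cubes. By Hall's marriage theorem, we can assign a different cube to each iteration $k<sT$, so that it contains a row of $\tau_{j_k}$. Fix such a row and call it spike $k$.

Choose a strictly decreasing sequence $a_k\in(1,\,1+1/(2R))$, and define the initial residual as follows.

- For $k<s$, give spike $k$ the residual $Ra_k$.
- For $k\ge s$, assign to each neighbor of spike $k$ the iteration $l\in[k-s,k-1]$ that visits its block. Give it residual $\pm a_l$, with sign opposite to its coupling to the spike. Give the spike the residual $Ra_k-(R/d)\sum a_l$, summed over its $d$ neighbors. This has modulus at most $1/2$.
- Give every other row the residual $1/2$.

We claim that iteration $k$ selects exactly spike $k$ and the neighbors assigned to iteration $k$. These rows are orthonormal, so the step length is 1.

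Assume the claim before iteration $k$. Spike $k$ then has residual $Ra_k$. Later spikes in its block are unchanged, and earlier spikes have residual zero. Neighbors assigned to an iteration $l\ge k$ still have modulus $a_l$. Those assigned earlier have modulus at most $2R^2/d<1$.

Two vertices of a cube have at most two common neighbors. Hence every remaining residual differs from $1/2$ by at most $4R^2/d<1/2$. The threshold at iteration $k$ is therefore $a_k$, which proves the claim.

In each cube, at most $d+1$ rows are spikes or assigned neighbors, and their residuals have modulus at most $2R$. So $\|r_k\|^2/m\to1/4$ as $d\to\infty$, uniformly for $k\le sT$. For large $d$, (2.1) gives $\mathrm{RSE}_k>1/2$ for all these $k$. □

Table 1 collects the results. Its last two upper bounds follow from Proposition 1.

**Table 1.** Worst-case number of iterations needed to halve the squared error, for equal blocks and fixed $\kappa$.

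| Condition bound | Parameters | Order and partition | Iterations |
|---|---|---|---|
| $\kappa=1$ | fixed $\alpha<1$ | cyclic, any partition | $O(s\ln 2q)$ |
| $\kappa>1$ | $\alpha\le1/q$ | cyclic, any partition | $O(s\ln^22s)$ |
| $1<\kappa^2\le3/2$, with (3.7) | best $\alpha_k\ge\alpha$ | best order, prescribed partition, $q\to\infty$ | $m\exp(-\Theta((\ln q)^{1-1/J}))$ |
| $\kappa>1$ | best $\alpha_k\ge\alpha$, fixed $\alpha$ | cyclic, prescribed partition, $m^{1/L}\le s\le m/\ln^2m$ | $\Theta(m)$ |
| $\kappa>1$ | fixed $\alpha$ | cyclic, best partition for $A$, $s\le m/\ln^2m$ | $\Theta(m)$ |

**Remark 2.** An iteration of VGBK reads $q$ rows. The lower bounds thus amount to $q^{1-o(1)}$ or $\Omega(q)$ passes over the matrix, whereas $O(\ln^22s)$ passes suffice when $\alpha\le1/q$. These are asymptotic worst-case statements, and the constants in the constructions are large. They do not conflict with the experiments in [16].

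## 5. Conclusions

We have bounded the effect of tuning on VGBK for well-conditioned systems with linearly independent unit rows and equal blocks. For a prescribed partition, no threshold rule with a fixed positive lower limit gains a power of the block size in the worst case. With a free block order, the best gain in the regions of Corollary 1 is $\exp(\Theta((\ln q)^{1-1/J}))$. With the cyclic order and polynomially many blocks, the gain is bounded. For the cyclic order and a constant parameter, adapting the partition to the matrix also gains at most a constant factor over $m$.

Two questions remain open here: the exponent in the gaps between the regions (3.7), and the gain from adapting the partition and the threshold sequence together.
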